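\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Whittle Index of Asynchronous Task Offloading: An Interchange Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing (MEC), a base station with few servers must decide in every time slot which users may offload their tasks. Xu \emph{et al.} modeled this decision as a restless multi-armed bandit (RMAB), and used two long case analyses to show that it is indexable and has a closed-form Whittle index (WI). In this paper, we obtain both results from one identity. A local slot and an offloaded slot remove the same work in either order, so the difference between the two action values obeys a recursion that does not involve the value function. For any discount factor in $(0,1)$, the recursion gives indexability at once, whatever the energy saving and the deadline penalty. A short induction then gives the closed form when the saving is nonnegative and the penalty is convex and nondecreasing, as in the original quadratic case. The sign condition is tacit in the original statement and cannot be dropped: for a negative saving, we determine exactly the states at which the formula remains correct.
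\end{abstract}

\section{Introduction}

\subsection{Mobile Edge Computing}
Mobile edge computing (MEC) lets a wireless device hand part of its computation to a server at a nearby base station. Doing so can save energy and help the device meet a deadline. When users outnumber servers and tasks arrive at random times, the base station must keep choosing whom to serve, and the state space of this control problem grows exponentially with the number of users.

\subsection{Task Offloading for Large-Scale Asynchronous MEC}
Xu \emph{et al.}~\cite{xu} cast the problem as a restless multi-armed bandit (RMAB) and rank the users by their Whittle index (WI)~\cite{whittle}. The policy rests on their main result, which has two parts: each arm is indexable \cite[Theorem~1]{xu}, and its WI has a closed form \cite[Theorem~2]{xu}.

Their proof of the first part bounds the slope, with respect to the subsidy, of a difference of value functions. For this purpose the difference is written out piecewise, according to the workload and the position of the subsidy among the indices. The second part takes another induction, whose general step treats seven ranges of the workload.

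We work instead with the \emph{gap} between the values of the passive and the active action. We compare ``compute locally, then offload'' with ``offload, then compute locally.'' Both orders reach the same state, so the unknown future value cancels. What remains expresses the gap through the gaps at the two successor states, and both parts of the result can be read from it.

\subsection{Contribution}
For a discount factor $0<\beta<1$, we provide the following.
\begin{itemize}
\item A recursion for the gap (Lemma~\ref{lem}), from which indexability follows in a few lines (Theorem~\ref{thm1}). No condition on the energy saving or on the shape of the penalty is needed.
\item A short proof of the closed-form WI for a nonnegative saving and a convex nondecreasing penalty (Theorem~\ref{thm2}). The three formulas of \cite{xu} for an unfinished task are treated as a single expression.
\item For the same penalties and a negative saving, the exact set of states at which that expression is still the WI (Proposition~\ref{prop}). Together with Theorem~\ref{thm2}, this proves the formula of \cite{xu} in every case in which it is true.
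\end{itemize}
The proofs use only the Bellman equation. We do not treat the priority rule or the learning algorithms of \cite{xu}.

\subsection{Related Work}
The closest precursor of \cite{xu} is the deadline scheduling model of Yu, Xu and Tong~\cite{yu}, in which a job advances by one unit when served and not at all otherwise. They proved indexability by the slope bound described above, and found the WI for a constant processing cost. Their argument is also the one sketched in the recent work \cite{sharma}. For the same model, Nakhleh \emph{et al.}~\cite[Appendix~A]{neurwin} showed that the gap is strictly monotone in the subsidy, which they call strong indexability, by comparing the action sequences that follow the two possible first actions. Graczov\'a and Jacko~\cite{gj} established indexability for perishable inventories through partial conservation laws.

The device behind Lemma~\ref{lem} is classical. For Bayesian two-armed bandits, Berry~\cite{berry} compared the two orders of pulling the arms to obtain a recursion in the positive and negative parts of the advantage of one arm; see \cite{bf} for discounted versions. In that setting an arm is frozen unless it is pulled. Our contribution is to observe that the device applies to the restless arm of \cite{xu}, and that it yields the index itself as well as its existence.

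\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:rmab} recall the model of \cite{xu} and its RMAB formulation. Section~\ref{sec:wi} derives the recursion and states the results, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

\textit{Notation}: $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The indicator of a condition is $\mathbf{1}(\cdot)$. User and task subscripts are omitted when a single task is considered.

\section{System Model}\label{sec:model}

\subsection{Task Arrival Model}
There are $N$ users and $M<N$ servers, and time is slotted. A user holds at most one task, which consists of a number of subtasks and stays with the user until its deadline, even if it is finished earlier. After a deadline or an idle slot, a new task arrives with a fixed probability. Its parameters are drawn from a fixed distribution, independently of the past, and are known on arrival.

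\subsection{Computation and Communication Model}
A user processes one subtask in a local slot and up to $k$ subtasks in an offloaded slot, where $k\ge1$ is an integer. Each offloaded slot of an unfinished task saves an amount of energy $E\in\mathbb{R}$, written $E^{\mathrm{sav}}_{i,j}$ in \cite{xu}. This saving is constant during a task, but may vary from task to task.

Leaving $x$ subtasks unfinished at the deadline costs $F(x)$, where $F(0)=0$. In \cite{xu}, $F(x)=\alpha x^2$ with $\alpha\ge0$. We set $F(x)=0$ for $x<0$. All parameters may depend on the user.

\section{Restless Multi-armed Bandit Formulation}\label{sec:rmab}

\subsubsection{System State}
Each user is an arm with state $s=(\tau,b)$, where $\tau\ge1$ counts the slots left and $b\ge0$ the unfinished subtasks. The saving $E$ of the current task is also part of the state, but is not displayed. A negative $b$ is identified with $0$. An idle user has the same rewards and transitions as a user in state $(1,0)$, and is identified with that state.

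\subsubsection{Action}
The arm is either active ($u=1$, offloading) or passive ($u=0$, local computing).

\subsubsection{State Transition}
The workload becomes $b'=b-k$ if $u=1$, and $b'=b-1$ if $u=0$. For $\tau\ge2$ the next state is $(\tau-1,b')$. For $\tau=1$ it is given by the arrival model, regardless of $b$ and $u$.

\subsubsection{Reward Function}
The reward in one slot is
\[
R(s,u)=Eu\,\mathbf{1}(b>0)-F(b')\,\mathbf{1}(\tau=1).
\]

\subsubsection{Objective}
The base station activates $M$ arms per slot so as to maximize the expected total reward, discounted by $\beta\in(0,1)$. The endpoint $\beta=1$ is discussed in Remark~\ref{rem}.

\section{Whittle Index Based Task Offloading Policy}\label{sec:wi}

\subsection{Whittle Relaxation}
The Lagrangian relaxation of \cite{whittle} leads to one problem for each arm, in which every passive slot earns an additional subsidy $\delta\in\mathbb{R}$. Let $V$ be its optimal value function. As in \cite{xu}, $V$ is taken to be finite, which holds for instance if task sizes are bounded and savings are bounded above.

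Let $V_e$ be the expected value of the state that follows a deadline. It does not depend on how the current task is handled. Introduce the terminal values $V(0,b)=V_e-F(b)/\beta$. For $\tau\ge1$, the Bellman equation then reads $V=\max(Q_0,Q_1)$, where
\begin{align}
Q_0(\tau,b)&=\delta+\beta V(\tau-1,b-1),\label{q0}\\
Q_1(\tau,b)&=E\,\mathbf{1}(b>0)+\beta V(\tau-1,b-k).\label{q1}
\end{align}
The gap is $g=Q_0-Q_1$, a function of the state and of $\delta$. The passive action is optimal exactly when $g\ge0$.

\begin{lemma}[Interchange]\label{lem}
The gap has the boundary values
\begin{equation}\label{bdry}
\begin{aligned}
g(\tau,b)&=\delta &&(b\le0),\\
g(\tau,1)&=\delta-E,\\
g(1,b)&=\delta-E-F(b-1)+F(b-k) &&(b\ge1).
\end{aligned}
\end{equation}
For $\tau\ge2$ and $b\ge2$,
\begin{multline}\label{rec}
g(\tau,b)=(1-\beta)(\delta-E)+\beta\,g(\tau-1,b-1)^+\\
-\beta\,g(\tau-1,b-k)^-.
\end{multline}
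\end{lemma}

\begin{proof}
If $b\le1$, both actions leave no work, so the values of $V$ in \eqref{q0} and \eqref{q1} cancel. If $\tau=1$, they are terminal values. This gives \eqref{bdry}.

Now let $\tau,b\ge2$, and write $C=\beta^2V(\tau-2,b-k-1)$. Substitute $V=Q_1+g^+$ in \eqref{q0} and $V=Q_0+g^-$ in \eqref{q1}. Since $b-1>0$, we get
\begin{align*}
Q_0(\tau,b)&=\delta+\beta E+C+\beta\,g(\tau-1,b-1)^+,\\
Q_1(\tau,b)&=E+\beta\delta+C+\beta\,g(\tau-1,b-k)^-.
\end{align*}
Subtraction gives \eqref{rec}.
\end{proof}

\subsection{Whittle Index Based Policy}

\begin{definition}[Indexability \cite{whittle}]
An arm is indexable if its passive set $\mathcal{I}(\delta)=\{s:g(s)\ge0\}$ grows with $\delta$, tending to the empty set as $\delta\to-\infty$ and to the whole state space as $\delta\to\infty$. An RMAB is indexable if all its arms are.
\end{definition}

\begin{theorem}\label{thm1}
Let $0<\beta<1$. For arbitrary real savings and any penalty $F$ with $F(0)=0$, the RMAB is indexable. Moreover, at each state the gap is strictly increasing in $\delta$ and has exactly one zero.
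\end{theorem}

The proof is in Appendix~\ref{appA}.

\begin{definition}[Whittle index \cite{whittle}]
The WI of a state $s$ is $\omega(s)=\inf\{\delta:s\in\mathcal{I}(\delta)\}$.
\end{definition}

By Theorem~\ref{thm1}, the WI is the zero of the gap. The WI policy serves the $M$ users whose indices are largest.

\begin{theorem}\label{thm2}
Let $0<\beta<1$ and $E\ge0$, and let $F$ be convex and nondecreasing with $F(0)=0$. Then $\omega(\tau,0)=0$, and for $b\ge1$,
\begin{equation}\label{wi}
\omega(\tau,b)=E+\beta^{\tau-1}\bigl[F(b-k\tau+k-1)-F(b-k\tau)\bigr].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appB}. The bracket is the extra penalty caused by computing locally in one slot instead of offloading in all $\tau$ slots. Since $F$ vanishes on the nonpositive integers, \eqref{wi} contains the three cases for $b\ge1$ in \cite[Theorem~2]{xu}.
\begin{itemize}
\item For $1\le b\le k(\tau-1)+1$, both penalty terms vanish and the WI is $E$.
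\item For $k(\tau-1)+2\le b\le k\tau$, only the first term remains.
\item For $b\ge k\tau+1$, both terms are present.
\end{itemize}

\subsection{Discussion}
The condition $E\ge0$ is not stated in \cite[Theorem~2]{xu}, although it is implicit in the comment there that $0$ is the least value of the WI. It is necessary. For $k\ge2$, Lemma~\ref{lem} gives
\begin{equation}\label{ex}
g(2,2)=(1-\beta)(\delta-E)+\beta(\delta-E)^+-\beta\delta^-.
\end{equation}
When $E<0$, the zero of \eqref{ex} is $E/(1+\beta)$, whereas \eqref{wi} gives $E$. The next result, proved in Appendix~\ref{appC}, locates all such failures.

\begin{proposition}\label{prop}
Let $\beta$ and $F$ be as in Theorem~\ref{thm2}, and let $E<0$. Then $\omega(\tau,0)=0$. For $b\ge1$, formula \eqref{wi} holds if and only if $b>k(\tau-1)$ or $k$ divides $b-1$.
\end{proposition}

\begin{remark}\label{rem}
The objective in \cite{xu} nominally allows $\beta=1$, but the relaxation there divides by $1-\beta$, and the undiscounted value is in general infinite. One can still consider a single task by setting $V_e=0$. Lemma~\ref{lem} then holds for $\beta=1$, and the induction in Appendix~\ref{appA} shows that the passive sets are nested. However, for $E>0$ the gap \eqref{ex} vanishes on all of $[0,E]$, and its least zero is $0$ rather than $E$. Thus Theorem~\ref{thm2} needs $\beta<1$.
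\end{remark}

\section{Conclusions}\label{sec:conc}
Interchanging two consecutive actions removes the value function from the analysis of the discounted offloading arm. The resulting recursion preserves monotonicity in the subsidy, which is all that indexability requires. For a nonnegative saving and a convex nondecreasing penalty, it is linear on the range of subsidies that matters, and this gives the closed-form WI.

\appendices

\section{Proof of Theorem~\ref{thm1}}\label{appA}
\begin{proof}
We show by induction on $\tau$ that $g(\tau,b)-(1-\beta)\delta$ is continuous and nondecreasing in $\delta$. This is clear in the cases \eqref{bdry}. In the remaining case it follows from \eqref{rec}, because the two gaps on the right are continuous and nondecreasing by induction, and so are the maps $x\mapsto x^+$ and $x\mapsto -x^-$.

Since $\beta<1$, each $g(s)$ therefore increases continuously and strictly from $-\infty$ to $\infty$. It has a unique zero $\omega(s)$, and $\mathcal{I}(\delta)=\{s:\omega(s)\le\delta\}$. Hence the arm is indexable.
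\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{appB}
\begin{proof}
By \eqref{bdry}, $\omega(\tau,0)=0$. Let $w(\tau,b)$ denote the right-hand side of \eqref{wi}, for any integer $b$. We prove by induction on $\tau$ that, for $b\ge1$,
\begin{equation}\label{claim}
g(\tau,b)=\delta-w(\tau,b)\quad\text{whenever } E\le\delta\le w(\tau,b).
\end{equation}
The assumptions on $F$ make $F(x+k-1)-F(x)$ nonnegative and nondecreasing in $x$. So $w\ge E$, and $w$ is nondecreasing in $b$. In particular we may take $\delta=w(\tau,b)$ in \eqref{claim}, which identifies the zero of the gap and proves the theorem.

For $\tau=1$ or $b=1$, \eqref{claim} follows from \eqref{bdry}. Let $\tau,b\ge2$ and $E\le\delta\le w(\tau,b)$, and put $w'=w(\tau-1,b-k)$. The quantity $b-k\tau$ is the same at $(\tau,b)$ and at $(\tau-1,b-k)$, so $w(\tau,b)=(1-\beta)E+\beta w'$. Hence
\[
E\le\delta\le w(\tau,b)\le w'\le w(\tau-1,b-1).
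\]
It follows that
\[
g(\tau-1,b-1)^+=0,\qquad g(\tau-1,b-k)^-=w'-\delta.
\]
Indeed, the first equality comes from the induction hypothesis, as does the second when $b>k$. When $b\le k$, both penalty terms in $w'$ vanish, so $w'=\delta=E$. Then $g(\tau-1,b-k)=E\ge0$ by \eqref{bdry}, and both sides of the second equality are zero.

Substituting in \eqref{rec}, we obtain
\[
g(\tau,b)=(1-\beta)(\delta-E)-\beta(w'-\delta)=\delta-w(\tau,b).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{appC}
\begin{proof}
Again $\omega(\tau,0)=0$ by \eqref{bdry}. Suppose that $b>k(\tau-1)$. If $\tau\ge2$, then $b>k$ and $b-1\ge b-k>k(\tau-2)$. The induction of Appendix~\ref{appB} therefore stays among such states. Its step never meets the case $b\le k$, the only place where $E\ge0$ was used. So \eqref{wi} holds.

Suppose instead that $1\le b\le k(\tau-1)$. Then \eqref{wi} asserts that the gap vanishes at $\delta=E$. At this subsidy, every slot that starts with unfinished work earns $E<0$ under either action, and every later slot of the task earns $0$ under the better action. As $F\ge0$, it is optimal to finish as early as possible. This takes $\lceil b/k\rceil$ slots if the first action is active, and $1+\lceil(b-1)/k\rceil$ slots if it is passive. Both numbers are at most $\tau$, so no penalty is paid. The gap thus vanishes exactly when the two numbers are equal, that is, when $k$ divides $b-1$.
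\end{proof}

\begin{thebibliography}{9}

\bibitem{xu}
Y.~Xu, P.~Cheng, Z.~Chen, M.~Ding, B.~Vucetic, and Y.~Li, ``Task offloading for large-scale asynchronous mobile edge computing: An index policy approach,'' \emph{IEEE Trans. Signal Process.}; full version, arXiv:2012.08718, 2020.

\bibitem{whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{yu}
Z.~Yu, Y.~Xu, and L.~Tong, ``Deadline scheduling as restless bandits,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, pp.~2343--2358, 2018.

\bibitem{sharma}
S.~Sharma and R.~Meshram, ``Outcome-fair restless multi-armed bandits for stochastic deadline scheduling,'' arXiv:2607.23772, 2026.

\bibitem{neurwin}
K.~Nakhleh, S.~Ganji, P.-C. Hsieh, I.-H. Hou, and S.~Shakkottai, ``NeurWIN: Neural Whittle index network for restless bandits via deep RL,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2110.02128.

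\bibitem{gj}
D.~Graczov\'a and P.~Jacko, ``Generalized restless bandits and the knapsack problem for perishable inventories,'' \emph{Oper. Res.}, vol.~62, no.~3, pp.~696--711, 2014.

\bibitem{berry}
D.~A. Berry, ``A Bernoulli two-armed bandit,'' \emph{Ann. Math. Statist.}, vol.~43, no.~3, pp.~871--897, 1972.

\bibitem{bf}
D.~A. Berry and B.~Fristedt, \emph{Bandit Problems: Sequential Allocation of Experiments}. London, U.K.: Chapman and Hall, 1985.

\end{thebibliography}

\end{document}
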